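\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\PD}{\operatorname{PD}}
\newcommand{\VPM}{\operatorname{VPM}^\circ}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dH}{\mathrm{d_H}}
\newcommand{\dairm}{\mathrm{d_{AIRM}}}
\newcommand{\dairmr}{\mathrm{d^{||}_{AIRM}}}
\newcommand{\dairmp}{\mathrm{d^{\rightarrow}_{AIRM}}}

\title{Hilbert and affine-invariant distances on James' matrix bicone:\\ A proof of the tight bound by a rank-one update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
James' map sends the cone of symmetric positive-definite matrices onto the bounded convex bicone $0\prec X\prec I$. Karwowski and Nielsen showed that the Hilbert distance of the bicone is at most $\sqrt2$ times the affine-invariant Riemannian distance carried over by this map. Their proof goes through an auxiliary Hessian metric and a chain of Lipschitz estimates. We give a short proof which needs no calculus: we change one eigenvalue and apply the triangle inequality. The same argument bounds the Hilbert distance by the sum of the two largest absolute logarithms of the generalized eigenvalues. This stronger bound is optimal for every prescribed spectrum, so the constant $\sqrt2$ is tight in each dimension $n\geq2$.
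\end{abstract}

\section{Introduction}

We write $\Sym(n)$ for the real symmetric $n\times n$ matrices and $\PD(n)$ for those which are positive-definite (SPD). The Loewner order $A\preceq B$ means that $B-A$ is positive semi-definite, and $A\prec B$ means that $B-A\in\PD(n)$. This note concerns two distances between SPD matrices: a Riemannian one, recalled in \S\ref{sec:airm}, and a projective one, recalled in \S\ref{sec:bicone}. Appendix~\ref{sec:notations} lists the symbols in use.

\subsection{Riemannian geometry: The affine-invariant distance}\label{sec:airm}

For $P,Q\in\PD(n)$, the eigenvalues of $Q^{-1}P$ are positive. We write them as
\begin{equation}\label{eq:ell}
e^{\ell_1},\ldots,e^{\ell_n},\qquad |\ell_1|\geq|\ell_2|\geq\cdots\geq|\ell_n|.
\end{equation}
The distance of the affine-invariant Riemannian metric (AIRM, see~\cite{bhatiaPD}) is
\[
\dairm(P,Q)=\|\ell\|_2=\sqrt{\ell_1^2+\cdots+\ell_n^2}.
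\]
Taking $\|\ell\|_\infty$ instead gives Thompson's distance~\cite{thompson}. Neither distance increases when both matrices are inverted, or when a common positive semi-definite matrix is added to them. See Bougerol~\cite{bougerol} for the AIRM, Liverani and Wojtkowski~\cite{LW} for Thompson's distance, and Lee and Lim~\cite{LeeLim} for arbitrary symmetric norms of $\ell$.

\subsection{Hilbert geometry: James' bicone}\label{sec:bicone}

James~\cite{james} parameterized $\PD(n)$ by the open bounded convex set
\[
\VPM(n)=\{X\in\Sym(n) : 0\prec X\prec I\},
\]
known as the bicone or the variance-precision manifold (VPM).

\begin{definition}[James' map]
The bijection $\iota:\PD(n)\to\VPM(n)$ is given by $\iota(P)=P(I+P)^{-1}$. For $X=\iota(P)$, we thus have
\begin{equation}\label{eq:iota}
X=(I+P^{-1})^{-1},\qquad I-X=(I+P)^{-1},\qquad P=X(I-X)^{-1}.
\end{equation}
\end{definition}

\begin{definition}[Hilbert distance]
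For distinct $X,Y\in\VPM(n)$, let $(t_-,t_+)$ be the interval of all real $t$ with $Y+t(X-Y)\in\VPM(n)$. The Hilbert distance is the logarithm of a cross-ratio:
\[
\dH(X,Y)=\log\left(\frac{1-t_-}{-t_-}\cdot\frac{t_+}{t_+-1}\right),\qquad \dH(X,X)=0.
\]
\end{definition}

Karwowski and Nielsen found a closed form for $\dH$ in~\cite{KN25}. The main comparison theorem of their subsequent paper~\cite{KN26} is the tight bound
\begin{equation}\label{eq:main}
\dH(\iota(P),\iota(Q))\leq\sqrt2\,\dairm(P,Q).
\end{equation}
Their proof, the only earlier one known to us, equips the bicone with the Hessian metric of $\Psi(X)=-\log\det X-\log\det(I-X)$ and combines three estimates. First, $\iota$ is $1$-Lipschitz into this metric, by an entrywise estimate of its differential followed by integration along curves. Second, $X\mapsto(X,I-X)$ is $1$-Lipschitz from this metric into the product of two AIRM cones. Third, $\dH$ is at most $\sqrt2$ times the product distance.

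\subsection{Contributions and paper outline}

The contents of this note are the following:
\begin{itemize}
\item We prove~\eqref{eq:main} in Theorem~\ref{thm:main} by inserting a single matrix between $P$ and $Q$. The proof rests on the spectral theorem alone, and uses no differential, path length or Hessian metric.
\item The same proof gives the stronger bound $|\ell_1|+|\ell_2|$, which we show to be optimal for each $\ell$. In particular, we verify the tightness of $\sqrt2$, which is stated in~\cite{KN26} without an example.
\item For completeness, we give brief proofs of two companion results of~\cite{KN26}: the agreement of $\dH$ with the Hilbert simplex distance (Proposition~\ref{prop:simplex}) and the tight lower bound with the restricted AIRM (Proposition~\ref{prop:lower}). Theorem~\ref{thm:main} uses neither of them.
\end{itemize}

Two ideas in the proof are borrowed. Lemma~\ref{lem:order} is the non-expansion property of Thompson's distance~\cite{LW,LeeLim}, applied to James' map. The choice of the intermediate matrix imitates the classical splitting of a Ky Fan norm into a trace-norm part and an operator-norm part~\cite[\S IV.2]{bhatiaMA}. What makes this splitting work here is that $\dH$ can be computed exactly across a rank-one update (Lemma~\ref{lem:rankone}).

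Section~\ref{sec:hilbert} describes $\dH$ in terms of the Loewner order. Section~\ref{sec:compare} proves the inequalities, and Section~\ref{sec:concl} closes with a discussion.

\section{Hilbert VPM distance and the Loewner order}\label{sec:hilbert}

\subsection{Preliminaries}

Let $A,B\in\PD(n)$, and list the eigenvalues $\lambda_1,\ldots,\lambda_n$ of $B^{-1}A$ in any order. The spectral theorem for $B^{-1/2}AB^{-1/2}$ provides an invertible matrix $G$ with
\begin{equation}\label{eq:diag}
B=GG^\top,\qquad A=G\diag(\lambda_1,\ldots,\lambda_n)G^\top.
\end{equation}
Consequently, for $0<a\leq b$,
\begin{equation}\label{eq:order}
aB\preceq A\preceq bB
\iff \lambda_1,\ldots,\lambda_n\in[a,b]
\iff b^{-1}B^{-1}\preceq A^{-1}\preceq a^{-1}B^{-1}.
\end{equation}

The following formula is also the starting point of~\cite{KN26}. We derive it to keep the note self-contained.

\begin{proposition}[Closed form of $\dH$, {\cite[\S3]{KN25}}]\label{prop:formula}
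For $X,Y\in\VPM(n)$, let $m$ and $M$ be the smallest and the largest of the $2n$ eigenvalues of $Y^{-1}X$ and $(I-Y)^{-1}(I-X)$. Then $m\leq1\leq M$, and
\[
\dH(X,Y)=\log\frac Mm.
\]
\end{proposition}

\begin{proof}
We may assume $X\neq Y$. Apply~\eqref{eq:diag} to the pairs $(X,Y)$ and $(I-X,I-Y)$. It shows that $Y+t(X-Y)\in\VPM(n)$ exactly when $1+t(\lambda-1)>0$ for all $2n$ eigenvalues $\lambda$. This set of $t$ is bounded, so $m<1<M$, and its endpoints are $t_-=-1/(M-1)$ and $t_+=1/(1-m)$. The two factors of the cross-ratio are then $M$ and $1/m$.
\end{proof}

By~\eqref{eq:order}, the interval $[m,M]$ is the smallest one for which
\begin{equation}\label{eq:sandwich}
mY\preceq X\preceq MY\qquad\text{and}\qquad m(I-Y)\preceq I-X\preceq M(I-Y).
\end{equation}
Reversing and chaining such inequalities shows that $\dH$ is symmetric and satisfies the triangle inequality, as every Hilbert distance does.

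\subsection{Hilbert distance on unit-trace matrices}

\begin{proposition}[Unit-trace matrices and the simplex]\label{prop:simplex}
Let $n\geq2$, and let $X,Y\in\PD(n)$ have trace $1$. Then $\dH(X,Y)=\log(b/a)$, where $a$ and $b$ are the smallest and the largest eigenvalues of $Y^{-1}X$. In particular, for positive probability vectors $p$ and $q$,
\[
\dH(\diag(p),\diag(q))=\log\frac{\max_i p_i/q_i}{\min_i p_i/q_i}.
\]
\end{proposition}

\begin{proof}
If $S\succeq0$, then $\tr(S)I-S\succeq0$ (this is the reduction map of~\cite{horodecki}). Taking $S=X-aY$ and $S=bY-X$ gives $a(I-Y)\preceq I-X\preceq b(I-Y)$. Hence $m=a$ and $M=b$.
\end{proof}

\section{Inequalities between the AIRM and Hilbert VPM distances}\label{sec:compare}

\begin{definition}[Restricted and pushed-forward AIRM, \cite{KN26}]
For $X,Y\in\VPM(n)$, put
\[
\dairmr(X,Y)=\dairm(X,Y),\qquad \dairmp(X,Y)=\dairm(\iota^{-1}(X),\iota^{-1}(Y)).
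\]
\end{definition}

\subsection{Lower bound with the restricted distance $\dairmr$}

This bound is immediate from the closed form, and the argument is in substance that of~\cite{KN26}.

\begin{proposition}[Tight lower bound]\label{prop:lower}
All $X,Y\in\VPM(n)$ satisfy $\frac1{\sqrt n}\dairmr(X,Y)\leq\dH(X,Y)$, and the constant cannot be increased.
\end{proposition}

\begin{proof}
The logarithms of the $n$ eigenvalues of $Y^{-1}X$ lie in $[\log m,\log M]$. This interval contains $0$ and has length $\dH(X,Y)$, so each logarithm is at most $\dH(X,Y)$ in absolute value. For $X=2\varepsilon I$ and $Y=\varepsilon I$, we have $\dairmr(X,Y)=\sqrt n\log2$, while $\dH(X,Y)\to\log2$ as $\varepsilon\to0$.
\end{proof}

\subsection{Upper bound with the pushed-forward distance $\dairmp$}

We first treat two special kinds of pairs: those within a given factor of each other, and those which differ in one direction only.

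\begin{lemma}[Order bound]\label{lem:order}
Let $R,Q\in\PD(n)$ and $s\geq0$. If $e^{-s}Q\preceq R\preceq e^sQ$, then
\[
\dH(\iota(R),\iota(Q))\leq2s.
\]
\end{lemma}

\begin{proof}
The relation $e^{-s}B\preceq A\preceq e^sB$ between SPD matrices survives adding $I$ to both, since $e^{-s}\leq1\leq e^s$. It also survives inverting both, by~\eqref{eq:order}. By~\eqref{eq:iota}, it therefore holds between $\iota(R)$ and $\iota(Q)$, and between $I-\iota(R)$ and $I-\iota(Q)$. Thus $[m,M]\subseteq[e^{-s},e^s]$ in~\eqref{eq:sandwich}.
\end{proof}

\begin{lemma}[Rank-one update]\label{lem:rankone}
Let $P,R\in\PD(n)$. If $P-R$ has rank at most one, then
\[
\dH(\iota(P),\iota(R))=\left|\log\frac{\det P}{\det R}\right|.
\]
\end{lemma}

\begin{proof}
Put $X=\iota(P)$ and $Z=\iota(R)$. The symmetric matrix
\[
X-Z=(I+R)^{-1}-(I+P)^{-1}=(I+R)^{-1}(P-R)(I+P)^{-1}
\]
has rank at most one, so it is semi-definite. Exchanging $P$ and $R$ if needed, we assume $X\succeq Z$. By~\eqref{eq:diag}, the eigenvalues of $Z^{-1}X$ are then $\alpha,1,\ldots,1$ with $\alpha\geq1$, and those of $(I-Z)^{-1}(I-X)$ are $\beta,1,\ldots,1$ with $\beta\leq1$. Hence $M=\alpha$ and $m=\beta$ are the determinants of these two matrices, and~\eqref{eq:iota} gives
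\[
\frac Mm=\frac{\det X}{\det Z}\cdot\frac{\det(I-Z)}{\det(I-X)}=\frac{\det P}{\det R}.\qedhere
\]
\end{proof}

\begin{theorem}[Tight upper bound]\label{thm:main}
Let $P,Q\in\PD(n)$, $X=\iota(P)$ and $Y=\iota(Q)$, and let $\ell$ be as in~\eqref{eq:ell}. If $n=1$, then $\dH(X,Y)=\dairmp(X,Y)$. If $n\geq2$, then
\[
\dH(X,Y)\ \leq\ |\ell_1|+|\ell_2|\ \leq\ \sqrt2\,\dairmp(X,Y).
\]
Moreover, for $n\geq2$, the supremum of $\dH(X,Y)$ over all pairs with a given $\ell$ equals $|\ell_1|+|\ell_2|$, and $\sqrt2$ is the smallest constant $\kappa$ for which $\dH\leq\kappa\,\dairmp$ on $\VPM(n)$.
\end{theorem}

\begin{proof}
The case $n=1$ is Lemma~\ref{lem:rankone}, so let $n\geq2$. Exchanging $P$ and $Q$ negates $\ell$, so we may assume $\ell_1\geq0$. Put $s=|\ell_2|\leq\ell_1$. We diagonalize $P$ and $Q$ as in~\eqref{eq:diag}, and define $R$ by lowering the first eigenvalue to $e^s$:
\begin{align*}
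P&=G\diag(e^{\ell_1},e^{\ell_2},\ldots,e^{\ell_n})\,G^\top,\\
R&=G\diag(e^{s},e^{\ell_2},\ldots,e^{\ell_n})\,G^\top,\\
Q&=GG^\top.
\end{align*}
Then $P-R$ has rank at most one, $\det P/\det R=e^{\ell_1-s}$, and $e^{-s}Q\preceq R\preceq e^sQ$. Lemmas~\ref{lem:rankone} and~\ref{lem:order} give
\[
\dH(X,Y)\leq\dH(\iota(P),\iota(R))+\dH(\iota(R),\iota(Q))\leq(\ell_1-s)+2s=|\ell_1|+|\ell_2|.
\]
Since $|\ell_1|+|\ell_2|\leq\sqrt{2(\ell_1^2+\ell_2^2)}\leq\sqrt2\,\|\ell\|_2$, both inequalities are proved.

For tightness, fix any $\ell$ ordered as in~\eqref{eq:ell}, and take $Q=\diag(q_i)$ and $P=\diag(e^{\ell_i}q_i)$ with $q_i>0$. The $i$-th diagonal entries of $Y^{-1}X$ and $(I-Y)^{-1}(I-X)$ are, respectively,
\[
\frac{e^{\ell_i}(1+q_i)}{1+e^{\ell_i}q_i}\ \xrightarrow[q_i\to0]{}\ e^{\ell_i}
\qquad\text{and}\qquad
\frac{1+q_i}{1+e^{\ell_i}q_i}\ \xrightarrow[q_i\to\infty]{}\ e^{-\ell_i}.
\]
We can therefore choose $q_1$ so that one of the $2n$ eigenvalues is arbitrarily close to $e^{|\ell_1|}$, and $q_2$ so that another is arbitrarily close to $e^{-|\ell_2|}$. By Proposition~\ref{prop:formula}, the supremum of $\dH(X,Y)$ is at least $|\ell_1|+|\ell_2|$. For $\ell=(1,1,0,\ldots,0)$, this value is $2=\sqrt2\,\|\ell\|_2$.
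\end{proof}

\begin{corollary}[Tight bounds with other norms]
For $n\geq2$ and $1\leq p\leq\infty$, we have
\[
\dH(\iota(P),\iota(Q))\leq2^{1-1/p}\,\|\ell\|_p,
\]
and the constant cannot be decreased.
\end{corollary}

\begin{proof}
H\"older's inequality gives $|\ell_1|+|\ell_2|\leq2^{1-1/p}\|\ell\|_p$, with equality for $\ell=(1,1,0,\ldots,0)$. Both claims now follow from Theorem~\ref{thm:main}.
\end{proof}

\section{Summary and discussion}\label{sec:concl}

We have obtained the bound $\dH\leq\sqrt2\,\dairmp$ of Karwowski and Nielsen by going from $P$ to $Q$ in two steps. A rank-one update costs exactly $|\ell_1|-|\ell_2|$, and the remaining step costs at most $2|\ell_2|$. The total $|\ell_1|+|\ell_2|$ is the best upper bound on $\dH$ which depends only on the spectrum of $Q^{-1}P$. This also explains why the constant does not grow with $n$: it compares the $1$-norm and the $2$-norm of a vector with two entries.

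The longer route of~\cite{KN26} yields in addition comparisons with the Hessian metric of $\Psi$. These are of independent interest, and we have not revisited them, since~\eqref{eq:main} does not require that metric. On the other hand, the present proof applies unchanged to complex Hermitian matrices, with $G^*$ in place of $G^\top$. Theorem~\ref{thm:main} thus also holds on the interior of the set of quantum effects.

\appendix
\section{Notations}\label{sec:notations}

\begin{center}
\begin{tabular}{ll}
Symbol & Meaning\\
\hline
$P,Q,R$ & Points of the cone $\PD(n)$\\
$X,Y,Z$ & Points of the bicone $\VPM(n)$\\
$\iota$ & James' map from the cone to the bicone\\
$\ell_1,\ldots,\ell_n$ & Log-eigenvalues of $Q^{-1}P$, by decreasing absolute value\\
$m,M$ & Extremes of the eigenvalues of $Y^{-1}X$ and $(I-Y)^{-1}(I-X)$\\
$\dH$ & Hilbert distance of the bicone\\
$\dairm$, $\dairmr$, $\dairmp$ & AIRM distance, its restriction, and its push-forward by $\iota$
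\end{tabular}
\end{center}

\end{document}
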